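# Nearly tight bounds for simultaneous junta testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of testing a map $F=(f_1,\dots,f_m)\colon\{0,1\}^n\to\{0,1\}^m$ when each query returns all $m$ output bits. The tester must accept if every $f_j$ is a $k$-junta, and reject if some $f_j$ is $\epsilon$-far from every $k$-junta. For large $k$, $n\ge k+k/\log^2k$ and $2^{-k^{1/6}}\le\epsilon\le1/6$, we prove that the adaptive, two-sided query complexity of this problem is
$$\min\Big\{\,mk+\frac{k\sqrt m}{\epsilon},\ \frac{k^{3/2}}{\epsilon}\,\Big\}$$
up to factors polylogarithmic in $km/\epsilon$. Thus the $\widetilde\Omega(k^{3/2}/\epsilon)$ lower bound that Chen, Servedio, Tan, Waingarten and Xie proved for non-adaptive testers holds against fully adaptive testers once $m\ge\min\{k,\sqrt k/\epsilon\}$. This threshold is optimal up to polylogarithmic factors. The upper bound uses a branching search that detects $k+1$ variables of influence at least $\tau$ with $O((k+1/\tau)\log^3k)$ queries.

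## 1 Introduction

Non-adaptive queries can be reused. Suppose that a black box has many output bits, and that we wish to test each of them for some property. One batch of non-adaptive queries serves every output, at the price of a logarithmic number of repetitions. An adaptive tester may need far fewer queries for one output, but it tailors those queries to that output. This paper asks how much of the advantage of adaptivity remains when the queries must be shared.

We answer this question for juntas. A function $f\colon\{0,1\}^n\to\{0,1\}$ is a *$k$-junta* if it depends on at most $k$ coordinates. It is *$\epsilon$-far* from $k$-juntas if it differs from each of them on at least an $\epsilon$ fraction of the inputs. A *simultaneous $\epsilon$-tester for $k$-juntas* is a randomized, possibly adaptive algorithm with access to a map $F=(f_1,\dots,f_m)$, where the query $x$ returns the whole string $F(x)$. With probability at least $5/6$, it must

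- accept if every $f_j$ is a $k$-junta, and
- reject if some $f_j$ is $\epsilon$-far from $k$-juntas.

Different outputs may depend on different coordinates. The maps to be accepted are therefore those of output locality at most $k$.

For $m=1$ this is the junta testing problem of Fischer et al. [FKRSS04]. Blais gave an adaptive tester with $O(k\log k+k/\epsilon)$ queries [Bla09] and a non-adaptive tester with $O(k^{3/2}\log^3k/\epsilon)$ queries [Bla08]. For adaptive testers, Chockler and Gutfreund [CG04] proved a lower bound of $\Omega(k)$, which Sağlam [Sağ18] raised to $\Omega(k\log k)$. Servedio, Tan and Wright [STW15] first separated the two kinds of tester. Chen, Servedio, Tan, Waingarten and Xie [CSTWX17] then showed that non-adaptive testers need $\widetilde\Omega(k^{3/2}/\epsilon)$ queries. Theirs is the work closest to ours.

For general $m$, Goldreich [Gol14] showed that testing $m$ objects costs $\Theta(m)$ times as much as testing one when each object has its own oracle. A shared query is worth $m$ separate ones, so in our model his theorem yields only the lower bounds for a single function. For upper bounds, one can run the adaptive tester on each output in turn, or run the non-adaptive tester on all outputs together. For constant $\epsilon$, earlier results thus place the complexity between $k$ and $k\min\{m,\sqrt k\}$, up to logarithmic factors.

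### 1.1 Our results

Define
$$\Phi(k,m,\epsilon)=\min\Big\{\,mk+\frac{k\sqrt m}{\epsilon},\ \frac{k^{3/2}}{\epsilon}\,\Big\}.$$
Our main result is a lower bound that places no restriction on adaptivity.

**Theorem 1.** *Let $k$ be sufficiently large, $m\ge1$, $n\ge k+k/\log^2k$, and $2^{-k^{1/6}}\le\epsilon\le1/6$. Every simultaneous $\epsilon$-tester for $k$-juntas makes $\Omega\big(\Phi(k,m,\epsilon)/\log^8(k/\epsilon)\big)$ queries.*

For constant $\epsilon$, a map with only $\sqrt k$ output bits already forces $\widetilde\Omega(k^{3/2})$ adaptive queries. A non-adaptive junta tester repeated $O(\log k)$ times is a simultaneous tester for $m=k$. So in its range of parameters Theorem 1 implies the bound of [CSTWX17], with a larger polylogarithmic loss. Below the stated range of $\epsilon$, the parameter $k$ is itself polylogarithmic in $1/\epsilon$.

The lower bound cannot be improved by more than polylogarithmic factors.

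**Theorem 2.** *For all $n,m\ge1$, $k\ge2$ and $\epsilon\in(0,1)$, there is a simultaneous $\epsilon$-tester for $k$-juntas that makes $O\big(\Phi(k,m,\epsilon)\log^4k\,\log(2m)\big)$ queries.*

For constant $\epsilon$, the two theorems say that the better of the two obvious strategies is nearly optimal. For small $\epsilon$, both strategies can be polynomially wasteful. If $m=\sqrt k$ and $\epsilon\le k^{-1/4}$, each uses about $k^{3/2}/\epsilon$ queries, whereas $\Phi=\Theta(k^{5/4}/\epsilon)$.

The saving comes from a result about a single function. Influence is defined in Section 1.3.

**Theorem 3.** *For $k\ge2$ and $\tau\in(0,1)$, there is an adaptive algorithm that makes $O((k+1/\tau)\log^3k)$ queries to $f\colon\{0,1\}^n\to\{0,1\}$ and has the following guarantee. With probability at least $5/6$, it accepts if $f$ is a $k$-junta, and rejects if more than $k$ variables have influence at least $\tau$.*

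The methods of [Bla08, Bla09] spend about $k/\tau$ queries on this task. A different question about influences, that of testing and estimating the largest one, is studied in [MI26].

### 1.2 High-level overview of our approach

Put $\ell=\lceil2\log(k/\epsilon)\rceil$ and $r=\lfloor k/(44\ell^2)\rfloor$. Appendix A derives Theorem 1 by padding from the following statement.

**Theorem 4.** *Let $k$ and $\epsilon$ be as in Theorem 1, let $n=k+r$, and let $m\le k$. If a simultaneous $\epsilon$-tester for $k$-juntas makes at most $q$ queries, then*
$$\text{(i)}\quad q=\Omega\Big(\frac{\min\{mk,\ k^{3/2}/\epsilon\}}{\ell^8}\Big)\qquad\text{and}\qquad\text{(ii)}\quad q=\Omega\Big(\frac{k\sqrt m}{\epsilon\,\ell^8}\Big).$$

Each output of our hard map has the form introduced in [CSTWX17]. A set of address variables splits the cube into subcubes. On each subcube, the output is a random function of a sparse random subset of the other variables. The tester has to estimate how many variables are never used.

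In [CSTWX17] the address set is secret, so two distant non-adaptive queries almost never share a subcube. An adaptive tester can learn the address set, and that argument then fails. We make the address sets public, but give each output a different one. The central step (Lemma 9) shows that no small set of queries, however it is chosen, can exploit many address sets at once. On average, a query is a new, distant point of an already visited subcube for only polylogarithmically many outputs.

Some output therefore receives only about $q/m$ distant queries. We simulate access to this output by tossing coins, one coin for each non-address variable, where unused variables correspond to coins of bias zero. The resulting task is an adaptive relative of the SSEQ problem of [CSTWX17]. We choose the biases so that their low moments agree in the yes-case and the no-case. This device comes from lower bounds for support size estimation [RRSS09, WY19], a problem that Ron and Tsur [RT13] connected to juntas. Its effect is that a coin is useless until it has been tossed many times.

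Distant queries are then limited in two ways. Each accounts for few heads, in an amortized sense, and this gives part (i). Each also accounts for at most one toss of any given coin, and this gives part (ii).

Our upper bound follows the plan of [Bla08], which treats separately functions with a few excess variables and functions with many. Many excess variables can be detected by sampling, and these queries are shared among the outputs. A few excess variables must have noticeable influence, and we detect them for each output using Theorem 3. To prove that theorem we replace the binary search of [Bla09] by a branching process. The expected number of times this process reports a block of variables is exactly the influence of the block.

### 1.3 Organization and Notation

Section 2 constructs the hard distributions. Section 3 introduces the coin problem, and Section 4 reduces it to simultaneous testing and proves Theorem 4. Section 5 proves the lower bound for the coin problem. Section 6 proves Theorems 3 and 2.

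We write $\log$ for the base-2 logarithm, and measure KL divergence in nats. Implied constants are absolute, and $o(1)$ refers to $k\to\infty$. We write $x_{|S}$ for the projection of $x$ to $S$, and $\Delta(x,y)$ for the set of coordinates on which $x$ and $y$ differ. An *$I$-fiber* is a subcube obtained by fixing all coordinates outside $I\subseteq[n]$. A pair $(x,y)$ is *bichromatic* for $f$ if $f(x)\ne f(y)$. The standard probabilistic inequalities that we use can be found in [BLM13].

The *influence* $\mathrm{Inf}_f(I)$ is the probability that $(x,y)$ is bichromatic when $x$ is uniform and $y$ is uniform in the $I$-fiber of $x$. The influence of the variable $i$ is $\mathrm{Inf}_f(\{i\})$. If $\mu$ is the mean of $f$ on a random $I$-fiber, then
$$\mathrm{Inf}_f(I)=\mathbb E[2\mu(1-\mu)]=2\sum_{U:\,U\cap I\ne\emptyset}\widehat f(U)^2. \tag{1}$$
Hence influence is monotone and subadditive in $I$. Also $2\mu(1-\mu)\ge\min\{\mu,1-\mu\}$. So if $f$ is $\epsilon$-far from $k$-juntas, then $\mathrm{Inf}_f([n]\setminus J)\ge\epsilon$ whenever $|J|\le k$.

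## 2 The $\mathcal D_{\rm yes}$ and $\mathcal D_{{\rm no},j}$ distributions

In Sections 2–5 the parameters are as in Theorem 4. In particular $\ell=O(k^{1/6})$, $r=\Theta(k/\ell^2)$, and $n,m<2^\ell$. Set
$$b=2\ell r,\qquad L=2\ell^2,\qquad \gamma_0=\sqrt{8\ell/r}=\Theta\big(\ell^{3/2}/\sqrt k\big).$$
The construction has one free parameter $\gamma\in[\gamma_0,1/2]$, which determines
$$\theta=\frac{24\,\epsilon\,\ell^2}{\gamma r}\qquad\text{and}\qquad h=\lfloor1/\theta\rfloor.$$
Since $\theta=O(\ell^{5/2}/\sqrt k)=o(1)$, we have $\theta\le1/2$ and $1/2\le\theta h\le1$.

We first fix the sets of non-address variables. Say that $B$ is *heavy* for $T$ if $|B\cap T|\ge\ell$.

**Lemma 5.** *There are sets $B_1,\dots,B_m\subseteq[n]$ of size $b$ such that, for every $T\subseteq[n]$ of size $L$, fewer than $L$ indices $j$ have $B_j$ heavy for $T$.*

*Proof.* Choose the sets independently and uniformly. Since $b/n\le1/(22\ell)$, a given $B_j$ is heavy for a given $T$ with probability at most
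$$\binom L\ell(b/n)^\ell\le(e/11)^\ell<4^{-\ell}.$$
A union bound over $T$ and over sets of $L$ indices bounds the failure probability by $n^Lm^L4^{-\ell L}<1$. ∎

Fix such sets; the tester may know them. For a *label* $z\in\{0,\dots,2\ell-1\}$, define
$$\sigma(z)=\sin^2\frac{\pi z}{2\ell},\qquad \nu_{\rm yes}(z)=\frac{1+\gamma(-1)^z}{2\ell},\qquad \nu_{\rm no}(z)=\frac{1-\gamma(-1)^z}{2\ell}.$$
Then $\sigma(0)=0$, and $\sigma(z)\ge1/\ell^2$ for $z\ne0$. Moreover,
$$\sum_{z=0}^{2\ell-1}(-1)^zp(\sigma(z))=0\quad\text{for every polynomial }p\text{ of degree less than }\ell. \tag{2}$$
To see this, let $\omega=e^{\pi\sqrt{-1}/\ell}$. Then $\sigma(z)=(2-\omega^z-\omega^{-z})/4$ and $(-1)^z=\omega^{\ell z}$. The summand is thus a linear combination of terms $\omega^{az}$ with $0<a<2\ell$, and each of these sums to zero over $z$.

For $\nu\in\{\nu_{\rm yes},\nu_{\rm no}\}$, we *draw $f_j$ using $\nu$* as follows.

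1. Give each $i\in B_j$ an independent label $z_i\sim\nu$.
2. For each $B_j$-fiber $u$, form $S_u\subseteq B_j$ by including each $i$ with probability $\theta\sigma(z_i)$, independently over all pairs $(u,i)$.
3. For each $u$, draw an independent uniformly random function $g_u\colon\{0,1\}^{S_u}\to\{0,1\}$. Set $f_j(x)=g_u(x_{|S_u})$ for $x\in u$.

Under $\mathcal D_{\rm yes}$, all $m$ outputs are drawn independently using $\nu_{\rm yes}$. The distribution $\mathcal D_{{\rm no},j}$ is the same, except that $f_j$ is drawn using $\nu_{\rm no}$.

### 2.1 Most maps drawn from $\mathcal D_{\rm yes}$ consist of $k$-juntas

**Lemma 6.** *With probability $1-o(1)$, every output of $F\sim\mathcal D_{\rm yes}$ is a $k$-junta.*

*Proof.* The function $f_j$ ignores every variable labelled $0$. So it is a $k$-junta if at least $r=n-k$ labels are $0$. The number of such labels is binomial with mean $(1+\gamma)r$. By a Chernoff bound it is below $r$ with probability at most $e^{-\gamma^2r/4}\le e^{-2\ell}$. Now take a union bound over the $m<2^\ell$ outputs. ∎

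### 2.2 Most maps drawn from $\mathcal D_{{\rm no},j}$ have a far output

**Lemma 7.** *With probability $1-o(1)$, the output $f_j$ of $F\sim\mathcal D_{{\rm no},j}$ is $\epsilon$-far from $k$-juntas.*

*Proof.* The number of zero labels now has mean $(1-\gamma)r$. It exceeds $(1-\gamma/2)r$ with probability at most $e^{-\gamma^2r/8}\le e^{-\ell}$. Fix labels for which this does not happen.

Every $k$-junta ignores some set $V$ of $r$ variables. It must then disagree with $f_j$ on an endpoint of every bichromatic hypercube edge whose direction lies in $V$. We fix $V$ and count vertex-disjoint edges of this kind.

Suppose first that $V$ contains some $i\notin B_j$. Pair up the $B_j$-fibers along direction $i$. For each pair, let $Y$ be the number of bichromatic edges joining its two fibers, divided by $2^{b+1}$. Then $\mathbb EY=1/4\ge5\epsilon/4$.

Suppose next that $V\subseteq B_j$. At least $\gamma r/2$ labels in $V$ are nonzero, so
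$$\sum_{i\in V}\theta\sigma(z_i)\ge\frac{\theta\gamma r}{2\ell^2}=12\epsilon.$$
Thus $S_u$ meets $V$ with probability at least $1-e^{-12\epsilon}\ge5\epsilon$, where we used $\epsilon\le1/6$. For each fiber $u$, let $Y$ be the number of bichromatic edges in $u$ along the first coordinate of $S_u\cap V$, divided by $2^b$. Put $Y=0$ if $S_u\cap V$ is empty. Conditioned on the intersection being nonempty, $Y$ has mean $1/4$. So again $\mathbb EY\ge5\epsilon/4$.

In both cases, the distance from $f_j$ to any function ignoring $V$ is at least the average of the variables $Y$. These variables are independent and lie in $[0,1]$, and there are at least $2^{n-b-1}\ge2^{k/2}$ of them. By Hoeffding's inequality, their average is below $\epsilon$ with probability at most $\exp(-2^{k/2}\epsilon^2/8)$. A union bound over the at most $2^{2k}$ sets $V$ completes the proof. ∎

## 3 The Labelled-Coins problem

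In the Labelled-Coins problem there are $b$ coins with hidden, independent labels $z_i$. The labels are all drawn from $\nu_{\rm yes}$ or all drawn from $\nu_{\rm no}$. Each toss of coin $i$ independently comes up heads with probability $\theta\sigma(z_i)$.

An algorithm may be randomized and adaptive. It makes a bounded number of tosses and then accepts or rejects. Its *advantage* is
$$\Pr_{\rm yes}[\text{accept}]-\Pr_{\rm no}[\text{accept}].$$
Call a coin *busy* if it is tossed more than $h$ times. Let $H$ be the number of busy coins at the end of the run. We prove the following lemma in Section 5.

**Lemma 8.** *Every algorithm for Labelled-Coins with advantage at least $1/2$ satisfies*
$$\frac1{7\gamma^2}\ \le\ \mathbb E_{\rm yes}[H]\ \le\ 17\cdot\mathbb E_{\rm yes}[\text{number of heads}].$$

Both expectations are taken in the yes-case. This will let us choose the output $j$ by looking only at the behavior of the tester on $\mathcal D_{\rm yes}$.

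## 4 Reducing from Labelled-Coins to simultaneous junta testing

Fix a simultaneous tester that makes at most $q$ queries. We may assume that $q<2^\ell$, because $2^\ell\ge k^2/\epsilon^2$ exceeds both bounds of Theorem 4.

### 4.1 Distant queries cannot be shared

Say that $x$ and $y$ are *$j$-linked* if $\Delta(x,y)\subseteq B_j$ and $|\Delta(x,y)|\ge L$.

The next lemma is modelled on the fact that a subgraph of the hypercube with minimum degree $d$ has at least $2^d$ vertices. Edge-isoperimetric facts of this kind underlie the lower bounds in [Bla08, STW15]. Here the sets $B_j$ overlap, and Lemma 5 takes the place of disjointness.

**Lemma 9.** *Every nonempty $Q\subseteq\{0,1\}^n$ with $|Q|<2^\ell$ contains a point that is $j$-linked to a point of $Q$ for fewer than $\ell L$ indices $j$.*

*Proof.* Suppose not. We assign a point $x_v\in Q$ to every node $v$ of a complete binary tree of depth $\ell$. We also assign a set $T_v$ of $L$ coordinates to every internal node. The root receives an arbitrary point.

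Let $v$ be an internal node whose point has been assigned. By Lemma 5, fewer than $\ell L$ indices $j$ have $B_j$ heavy for $T_w$ for some proper ancestor $w$ of $v$. So there is an index $j$ outside this collection and a point $y\in Q$ that is $j$-linked to $x_v$. Assign $x_v$ to the left child of $v$ and $y$ to the right child. Let $T_v$ be any $L$ coordinates of $\Delta(x_v,y)$.

Consider two leaves with lowest common ancestor $v$. The points at the two children of $v$ differ on all of $T_v$. Each later step down the tree either keeps the point or changes it inside a set $B_j$ that is not heavy for $T_v$. On the way from a child of $v$ to a leaf, fewer than $\ell^2=L/2$ coordinates of $T_v$ therefore change. Hence the two leaves carry different points. This gives $|Q|\ge2^\ell$, a contradiction. ∎

Now go through a sequence of queries in order. Call a query a *$j$-anchor* if no earlier $j$-anchor in its $B_j$-fiber is at Hamming distance less than $L$ from it. The first query in a fiber is always an anchor. Let $a_j$ be the number of $j$-anchors that are not the first query in their fiber.

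**Corollary 10.** *Every sequence of at most $q$ queries satisfies $\sum_{j=1}^m a_j\le\ell Lq$.*

*Proof.* Delete the queried points one at a time, each time choosing the point supplied by Lemma 9 for the remaining set. When $x$ is deleted, record the pair $(x,j)$ for each $j$ such that $x$ is $j$-linked to a remaining point. At most $\ell Lq$ pairs are recorded.

The $j$-anchors of a $B_j$-fiber are pairwise $j$-linked. So all of them, except the last one deleted, are recorded together with $j$. Thus $j$ occurs in at least $a_j$ recorded pairs. ∎

The corollary holds for every sequence, and so it applies to adaptively chosen ones. We can therefore fix an index $j$ with
$$\mathbb E[a_j]\le\ell Lq/m, \tag{3}$$
where the expectation is over $F\sim\mathcal D_{\rm yes}$ and the randomness of the tester. From now on, "fiber" and "anchor" refer to this $j$.

### 4.2 Simulating one output with coins

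We turn the tester into an algorithm for Labelled-Coins, with the coins indexed by $B_j$. The algorithm draws all outputs other than $f_j$ by itself, using $\nu_{\rm yes}$. It runs the tester and returns the tester's decision.

To answer queries to $f_j$, the algorithm reveals the sets $S_u$ gradually. A toss of coin $i$ on behalf of the fiber $u$ decides whether $i\in S_u$. For each $u$, the algorithm keeps the set $E_u$ of coins tossed on its behalf, and the subset $R_u\subseteq E_u$ of those that came up heads. Both sets start empty. A query $x\in u$ is handled as follows.

1. If no earlier query in $u$ agrees with $x$ on $R_u$, answer with a fresh random bit.
2. Otherwise let $y$ be the earliest such query. Toss the coins of $\Delta(x,y)\setminus E_u$ in increasing order, updating $E_u$ and $R_u$, and stop at the first head. If a head occurs, answer with a fresh random bit. If not, repeat the answer given to $y$.

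**Claim 11.** *In the yes-case, the view of the tester is distributed as under $\mathcal D_{\rm yes}$. In the no-case, it is distributed as under $\mathcal D_{{\rm no},j}$.*

*Proof.* We maintain the following invariant: two answered queries in $u$ that agree on $R_u$ differ only inside $E_u$. Enlarging $E_u$ and $R_u$ preserves this for old pairs, so we only need to consider pairs that involve the new query $x$.

In Step 1 there is nothing to check, and $x_{|S_u}$ differs from the projections of all earlier queries in $u$.

In Step 2, let $y'$ be any earlier query in $u$ that agrees with $x$ on the old $R_u$. By the invariant, $y'$ agrees with $y$ outside the old $E_u$.

- If coin $i$ comes up heads, then $x_i\ne y_i=y'_i$. So no earlier query agrees with $x$ on the new $R_u$, and $x_{|S_u}$ is a new projection.
- If no head occurs, then $\Delta(x,y')\subseteq E_u\setminus R_u$ after the update. So the invariant holds, and $x_{|S_u}=y_{|S_u}$.

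Thus the algorithm gives a fresh bit exactly when $x_{|S_u}$ is new, and otherwise repeats the value of that projection. Each membership $i\in S_u$ is sampled at most once, and with the correct probability. The algorithm is therefore sampling Steps 2 and 3 of the construction on demand. ∎

By Lemmas 6 and 7, this algorithm has advantage at least $2/3-o(1)$. We now account for its tosses.

For a query $x$, let $\alpha(x)$ be $x$ itself if $x$ is an anchor. Otherwise let $\alpha(x)$ be the earliest anchor of its fiber at distance less than $L$ from $x$. A toss of coin $i$ on behalf of $u$ is *local* if $i\in\Delta(x,\alpha(x))$ for some query $x\in u$ made so far, including the current one. All other tosses are *global*. The type of a toss is determined before its outcome is seen.

**Lemma 12.** *On every run:*

*(a) there are at most $Lq$ local tosses;*

*(b) each coin has at most $a_j$ global tosses;*

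*(c) at most $2La_j$ global tosses come up heads.*

*Proof.* Each coin is tossed at most once per fiber, and $|\Delta(x,\alpha(x))|<L$ for every query $x$. This gives (a).

Suppose that a global toss of coin $i$ is made while $x$ is compared with $y$. Then
$$\alpha(x)_i=x_i\ne y_i=\alpha(y)_i. \tag{4}$$
So the fiber has at least two anchors. There are at most $a_j$ such fibers, which gives (b).

For (c), fix a fiber $u$, and let $A$ be its set of anchors at the end of the run. We place the coordinates of its global heads, in order of appearance, into $2L$ bins.

Consider a global head at $i$, obtained while comparing $x$ with $y$. Just before this toss, $x$ and $y$ agree on $R_u$. Hence $\alpha(x)$ and $\alpha(y)$ differ on fewer than $2L$ coordinates of $R_u$. The bins are disjoint subsets of $R_u$, so these two anchors agree on all coordinates of some bin. Put $i$ into that bin.

Each bin partitions $A$ according to projection onto its coordinates. By (4), every insertion strictly refines this partition. A bin therefore receives at most $|A|-1$ coordinates, and $u$ has at most $2L(|A|-1)$ global heads. Summing over the visited fibers gives (c). ∎

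### 4.3 Proof of Theorem 4

Both parts use the estimate
$$\frac1{\gamma^2\theta L}=\Theta\Big(\frac{k}{\epsilon\gamma\ell^6}\Big). \tag{5}$$

**Part (i).** Take $\gamma=\gamma_0$. Given the past, every toss is a head with probability at most $\theta$. By Lemma 12(a), the expected number of local heads is at most $\theta Lq$. Combining this with Lemma 12(c), inequality (3) and Lemma 8 gives
$$\frac1{7\gamma_0^2}\le17\Big(\frac{2\ell L^2q}{m}+\theta Lq\Big).$$
Since $1/\gamma_0^2=\Theta(k/\ell^3)$, it follows from (5) that
$$q=\Omega\Big(\min\Big\{\frac{mk}{\ell^8},\ \frac{k^{3/2}}{\epsilon\,\ell^{15/2}}\Big\}\Big).$$

**Part (ii).** Take $\gamma=\max\{\gamma_0,\,1/(2\sqrt m)\}$. If $\ell Lq/m>h/20$, then
$$q=\Omega\Big(\frac m{\theta\ell^3}\Big)=\Omega\Big(\frac{m\gamma k}{\epsilon\,\ell^7}\Big)=\Omega\Big(\frac{k\sqrt m}{\epsilon\,\ell^7}\Big),$$
and we are done.

Otherwise, (3) and Markov's inequality give $\Pr_{\rm yes}[a_j>h/2]\le1/10$. Modify the coin algorithm so that it stops and rejects just before processing a query that would make $a_j$ exceed $h/2$. This lowers the acceptance probability by at most $1/10$ in the yes-case, and does not raise it in the no-case. The advantage is thus still at least $1/2$.

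Apply Lemma 12 to the queries that the modified algorithm processes. By (b), every busy coin has more than $h/2$ local tosses. By (a), it follows that $H\le2Lq/h\le4\theta Lq$. Lemma 8 and (5) now give $q=\Omega(k/(\epsilon\gamma\ell^6))$. Finally, $m\le k$ implies $1/\gamma=\Omega(\sqrt m/\ell^{3/2})$. This proves (ii). ∎

## 5 A lower bound for Labelled-Coins

We prove the two inequalities of Lemma 8 in turn.

### 5.1 Many coins must be busy

Let $P_{\rm yes}$ and $P_{\rm no}$ be the distributions of the first $h$ tosses of a single coin in the two cases.

**Claim 13.** $\mathrm{KL}(P_{\rm yes}\,\|\,P_{\rm no})\le2/\ell!$.

*Proof.* For $w\in\{0,1\}^h$ and a uniformly random label $z$, put
$$P(w)=\mathbb E_z\big[\Pr[w\mid z]\big],\qquad G(w)=\mathbb E_z\big[(-1)^z\Pr[w\mid z]\big].$$
Then $P_{\rm yes}=P+\gamma G$ and $P_{\rm no}=P-\gamma G$. Since $|G|\le P$, we have $P_{\rm no}\ge|G|/2$. Bounding the KL divergence by the $\chi^2$ divergence gives
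$$\mathrm{KL}(P_{\rm yes}\,\|\,P_{\rm no})\le\sum_w\frac{4\gamma^2G(w)^2}{P_{\rm no}(w)}\le2\sum_w|G(w)|.$$

Generate each toss in two steps. It is *live* with probability $\theta$, independently of $z$. A live toss is a head with probability $\sigma(z)$, and every other toss is a tail.

Condition on the set of live tosses. If it has fewer than $\ell$ elements, the probability of each $w$ is a polynomial in $\sigma(z)$ of degree less than $\ell$. By (2), such sets contribute nothing to $G$. Hence
$$\sum_w|G(w)|\le\Pr[\text{at least }\ell\text{ live tosses}]\le\binom h\ell\theta^\ell\le\frac1{\ell!}.\qquad∎$$

Consider a more generous oracle. At the start it shows the first $h$ outcomes $w_i$ of every coin $i$. When a coin becomes busy, it reveals the label of that coin, so that the algorithm can generate all further tosses by itself. This oracle reveals exactly $H$ labels.

Given the strings $w_i$, the labels are independent. Their conditional distributions satisfy
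$$\frac{\nu_{\rm yes}(z\mid w_i)}{\nu_{\rm no}(z\mid w_i)}=\frac{1+\gamma(-1)^z}{1-\gamma(-1)^z}\cdot\frac{P_{\rm no}(w_i)}{P_{\rm yes}(w_i)}.$$
For fixed $w_i$, the natural logarithm $\Lambda$ of this ratio ranges over an interval of length $2\ln\frac{1+\gamma}{1-\gamma}\le4.4\gamma$. Taking expectations over $z\sim\nu_{\rm yes}(\cdot\mid w_i)$ and applying Hoeffding's lemma, we get
$$1=\mathbb E\,e^{-\Lambda}\le\exp\big(-\mathbb E\Lambda+(4.4\gamma)^2/8\big).$$
So each revealed label contributes $\mathbb E\Lambda\le3\gamma^2$ to the divergence.

By the chain rule and Claim 13, the KL divergence between the yes-transcript and the no-transcript is at most
$$\frac{2b}{\ell!}+3\gamma^2\,\mathbb E_{\rm yes}[H].$$
The first term is $o(1)$, since $b<2^\ell$. By Pinsker's inequality, advantage $1/2$ requires divergence at least $1/2$. Hence $\mathbb E_{\rm yes}[H]\ge1/(7\gamma^2)$.

### 5.2 Busy coins produce heads

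We work in the yes-case. Call a toss of coin $i$ *early* if it is among the first $h$ tosses of that coin and all previous tosses of that coin were tails. Let $N_i$ be the number of early tosses of coin $i$. Let $p_i$ be the probability that one of them is a head.

The labels are independent, so the conditional distribution of $z_i$ given the history depends only on the outcomes of coin $i$. Write $\rho=\theta\sigma(z_i)$. By (2), $\mathbb E\rho=\theta/2$. After $t<h$ tails, the next toss of the coin is a head with probability
$$\frac{\mathbb E[\rho(1-\rho)^t]}{\mathbb E[(1-\rho)^t]}\ge(1-\theta)^{1/\theta}\cdot\frac\theta2\ge\frac\theta8.$$
At most one early toss of a coin is a head, so $p_i\ge\theta\,\mathbb E[N_i]/8$.

If coin $i$ is busy, then either one of its early tosses is a head, or $N_i=h$. Therefore
$$\Pr[i\text{ is busy}]\le p_i+\frac{\mathbb E[N_i]}h\le p_i+\frac{8p_i}{\theta h}\le17p_i.$$
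Summing over $i$ completes the proof of Lemma 8. ∎

## 6 A nearly matching upper bound

In this section $n$, $m$, $k\ge2$ and $\epsilon$ are arbitrary.

### 6.1 A branching search

Take a complete binary tree of depth $D$ whose leaves carry pairwise disjoint, possibly empty, sets of coordinates. We call these sets *blocks*. For a node $v$, let $I_v$ be the union of the blocks below it. The following procedure is always called with $f(x)$ already known.

> **Probe$(v,x)$.** Draw $y$ uniformly from the $I_v$-fiber of $x$, and query $f(y)$. If $f(y)=f(x)$, return. Otherwise the call *fires*. If it fires and $v$ is a leaf, report $v$. If it fires and $v$ is internal, call both Probe$(w,x)$ and Probe$(w,y)$ for each child $w$ of $v$.

A *search* queries a uniformly random $x$ and calls Probe$(\text{root},x)$.

**Claim 14.** *In one search, the expected number of calls that fire at $v$ is $\mathrm{Inf}_f(I_v)$.*

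*Proof.* Let $\lambda_v(x)$ be $2^n$ times the expected number of calls Probe$(v,x)$. We show by induction on the depth of $v$ that
$$\lambda_v(x)+\lambda_v(y)=2\quad\text{for every bichromatic pair }(x,y)\text{ in a common }I_v\text{-fiber}. \tag{6}$$
At the root, $\lambda_v$ is identically $1$.

Suppose that (6) holds at $v$, and let $w$ be a child of $v$. A call Probe$(w,x)$ comes from a firing call at $v$ in which $x$ is either the given point or the drawn point. So, for $y$ uniform in the $I_v$-fiber of $x$,
$$\lambda_w(x)=\mathbb E_y\big[\mathbf 1_{f(y)\ne f(x)}\,(\lambda_v(x)+\lambda_v(y))\big]=2\Pr_y[f(y)\ne f(x)].$$
A bichromatic pair in a common $I_w$-fiber also lies in a common $I_v$-fiber. For its two points, the probabilities on the right add up to $1$. This proves (6) at $w$.

Finally, let $x$ be uniform and let $y$ be uniform in its $I_v$-fiber. The expected number of firings at $v$ is $\mathbb E[\mathbf 1_{f(x)\ne f(y)}\lambda_v(x)]$. The pair $(x,y)$ is exchangeable, so by (6) this equals $\Pr[f(x)\ne f(y)]$. ∎

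We also need to know that the firings at a leaf are not concentrated in rare searches.

**Lemma 15.** *A search reports the leaf $v$ with probability at least $\mathrm{Inf}_f(I_v)/(D^2+1)$.*

*Proof.* Assume that $\mathrm{Inf}_f(I_v)>0$. Let $v_0,\dots,v_D=v$ be the path from the root. Let $\phi_a(x)$ be the expected number of firings at $v$ that result from one call Probe$(v_a,x)$. Then $\phi_D\le1$. For $a<D$, with $y$ uniform in the $I_{v_a}$-fiber $C$ of $x$,
$$\phi_a(x)=\mathbb E_y\big[\mathbf 1_{f(y)\ne f(x)}\,(\phi_{a+1}(x)+\phi_{a+1}(y))\big]. \tag{7}$$

We claim that $\phi_a(x)\le\phi_{a+1}(x)+1$. This is clear if $f$ is constant on $C$. Otherwise let $\mu$ be the mean of $f$ on $C$. Let $\psi_0$ and $\psi_1$ be the averages of $\phi_{a+1}$ over $C\cap f^{-1}(0)$ and $C\cap f^{-1}(1)$.

By (7), the average of $\phi_a$ over $C$ is $2\mu(1-\mu)(\psi_0+\psi_1)$. Now apply Claim 14 to the restriction $f|_C$ and the subtree rooted at $v_a$. It shows that the same average equals
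$$\mathrm{Inf}_{f|_C}(I_v)\le\mathrm{Inf}_{f|_C}(I_{v_a})=2\mu(1-\mu).$$
Hence $\psi_0+\psi_1\le1$, and the claim follows from (7). In particular $\phi_a\le D$ for all $a\ge1$.

Let $N$ be the number of firings at $v$ in a search. Any two distinct firings at $v$ have a last common ancestor call. That call fired at some $v_a$ with some pair $(x,y)$. The two firings descend from the two calls it made at $v_{a+1}$, which are independent given $(x,y)$. Summing over the calls that fire at each $v_a$, we obtain
$$\begin{aligned}\mathbb E[N(N-1)]&=\sum_{a<D}\mathbb E\sum_{(x,y)}2\,\phi_{a+1}(x)\,\phi_{a+1}(y)\\&\le D\sum_{a<D}\mathbb E\sum_{(x,y)}\big(\phi_{a+1}(x)+\phi_{a+1}(y)\big)=D^2\,\mathbb E[N].\end{aligned}$$
Therefore $\Pr[N>0]\ge\mathbb E[N]^2/\mathbb E[N^2]\ge\mathbb E[N]/(D^2+1)$. Claim 14 completes the proof. ∎

A search makes two queries, plus four for each firing at an internal node. By Claim 14, subadditivity and Lemma 15, its expected number of queries is at most
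$$2+4D\sum_{\text{leaves }v}\mathrm{Inf}_f(I_v)\ \le\ 2+4D(D^2+1)\cdot\mathbb E[\text{number of distinct leaves reported}]. \tag{8}$$

*Proof of Theorem 3.* Let $D=\lceil\log(10(k+1)^2)\rceil$. As in [FKRSS04], assign each coordinate independently to a uniformly random block, here one of $2^D$. Run
$$K=\big\lceil(D^2+1)\ln(20(k+1))/\tau\big\rceil$$
searches. After each search, replace the blocks that it reported by empty sets. Reject if more than $k$ blocks are reported in total, or if the number of queries is about to exceed
$$10\big(2K+4D(D^2+1)k\big)=O\big((k+1/\tau)\log^3k\big).$$
Otherwise accept. For the analysis, imagine that all $K$ searches run to completion.

Suppose that $f$ is a $k$-junta. Every reported block contains a relevant variable, so at most $k$ blocks are reported. Apply (8) to each search, conditioned on the earlier ones. The expected total number of queries is then at most $2K+4D(D^2+1)k$. By Markov's inequality, the algorithm rejects with probability at most $1/10$.

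Suppose instead that $k+1$ variables have influence at least $\tau$. With probability at least $19/20$, they lie in distinct blocks. By Lemma 15, each of these blocks remains unreported after $K$ searches with probability at most $1/(20(k+1))$. So the algorithm rejects with probability at least $9/10$. ∎

### 6.2 Detecting many excess variables

The next lemma adapts the sampling arguments of [FKRSS04, Bla08]. It has a parameter $d_0$ that we will use to balance shared queries against individual ones.

Fix an integer $1\le d_0\le k$. Let $d_s=2^sd_0$, and let $t\ge0$ be the least integer with $d_t\ge k$. Then $d_t<2k$ and $t=O(\log k)$. For $0\le s\le t$ put
$$\tau_s=\frac{\epsilon}{200(t+1)d_s}.$$
Let $T\subseteq[n]$ contain each coordinate independently with probability $1/(2k)$. It meets a fixed set of $k$ coordinates with probability $p^*=1-(1-\frac1{2k})^k\le1/2$.

**Lemma 16.** *If $f$ is $\epsilon$-far from $k$-juntas, then at least one of the following holds:*

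*(a) more than $k$ variables have influence at least $\tau_0$;*

*(b) for some $s\le t$, $\ \Pr_T[\mathrm{Inf}_f(T)\ge\tau_s]\ge p^*+d_s/(8k)$.*

*Proof.* Order the variables so that their influences satisfy $w_1\ge w_2\ge\cdots$, and put $w_i=0$ for $i>n$.

Suppose that $w_{k+d_s}\ge\tau_s$ for some $s$. Then (b) holds, because $T$ meets the first $k+d_s$ variables with probability
$$p^*+(1-p^*)\Big(1-\big(1-\tfrac1{2k}\big)^{d_s}\Big)\ge p^*+\frac{d_s}{8k}.$$

Suppose now that there is no such $s$, and that (a) fails. Then
$$\sum_{i=k+1}^{k+d_t}w_i\le d_0\tau_0+\sum_{s<t}d_s\tau_s=\frac\epsilon{200}.$$
By subadditivity, the set $W=\{i\in[n]:i>k+d_t\}$ has influence at least $\epsilon/2$. Each of its variables has influence less than $\tau_t$.

Let $X=\mathrm{Inf}_f(T\cap W)$, and for $i\in W$ let $X_i=\mathrm{Inf}_f((T\cap W)\setminus\{i\})$. Formula (1) gives
$$\mathbb EX\ge\frac{\mathrm{Inf}_f(W)}{2k}\ge50\tau_t,\qquad 0\le X-X_i\le\tau_t,\qquad \sum_{i\in W}(X-X_i)\le X.$$
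By the Efron–Stein inequality, $\mathrm{Var}\,X\le\sum_i\mathbb E(X-X_i)^2\le\tau_t\,\mathbb EX$. Chebyshev's inequality then gives $\Pr[X<\mathbb EX/2]\le4/50$. So $\mathrm{Inf}_f(T)\ge\tau_t$ with probability at least $0.9\ge p^*+d_t/(8k)$, and (b) holds. ∎

### 6.3 Proof of Theorem 2

Suppose first that $\Phi=k^{3/2}/\epsilon$. Blais [Bla08] gives a non-adaptive $\epsilon$-tester for $k$-juntas with $O(k^{3/2}\log^3k/\epsilon)$ queries. Run it $O(\log(2m))$ times, using the same queries for all outputs. Take a majority vote for each output, and reject if any output is rejected.

Otherwise $m\le k$. Set $d_0=\lceil k/\sqrt m\rceil$ and use two stages.

**The shared stage.** For each $s\le t$, draw $\lceil C(k/d_s)^2\log k\rceil$ independent copies of $T$, where $C$ is a large constant. For each copy, query $\lceil\ln(32k)/\tau_s\rceil$ independent pairs $(x,y)$, with $x$ uniform and $y$ uniform in the $T$-fiber of $x$. A copy is *flagged* for $f_j$ if one of its pairs is bichromatic for $f_j$. This stage rejects $f_j$ if, for some $s$, the fraction of copies flagged for $f_j$ exceeds $p^*+d_s/(16k)$.

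If $f_j$ is a $k$-junta, each copy is flagged with probability at most $p^*$. If $f_j$ satisfies Lemma 16(b) for $s$, each copy drawn for $s$ is flagged with probability at least
$$p^*+\frac{d_s}{8k}-\frac1{32k}\ \ge\ p^*+\frac{3d_s}{32k}.$$
By Hoeffding's inequality and a union bound over $s$, the stage errs on $f_j$ with probability at most $1/6$ in either case. Its total number of queries, for all outputs together, is
$$\sum_{s\le t}O\Big(\frac{k^2\log^3k}{\epsilon\,d_s}\Big)=O\Big(\frac{k\sqrt m\,\log^3k}{\epsilon}\Big).$$

**The individual stage.** For each $j$ in turn, run the algorithm of Theorem 3 on $f_j$ with $\tau=\tau_0$. With probability at least $5/6$, it accepts a $k$-junta and rejects a function satisfying Lemma 16(a). Since $md_0\le2k\sqrt m$, the total number of queries is
$$m\cdot O\Big(\Big(k+\frac{d_0\log k}\epsilon\Big)\log^3k\Big)=O\Big(\Big(mk+\frac{k\sqrt m}\epsilon\Big)\log^4k\Big).$$

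Repeat each stage $O(\log(2m))$ times and take a majority vote for each stage and each output. This makes each of the error probabilities above at most $1/(12m)$. Reject $F$ if either stage rejects some output. Correctness follows from Lemma 16 and a union bound. ∎

## Appendix A: Proof of Theorem 1 assuming Theorem 4

Let $m'=\min\{m,k\}$ and $n'=k+r$. Since $r\le k/\log^2k$, we have $n'\le n$.

A tester for $n$ inputs and $m$ outputs gives a tester for $n'$ inputs and $m'$ outputs with the same number of queries: add dummy variables and constant outputs. Dummy variables do not change the distance to $k$-juntas, because in any approximating junta they can be fixed to their best values.

Both $\Phi(k,m,\epsilon)$ and $\Phi(k,k,\epsilon)$ equal $k^{3/2}/\epsilon$ when $m\ge k$. Hence
$$\Phi(k,m,\epsilon)=\Phi(k,m',\epsilon)\le\min\Big\{m'k,\ \frac{k^{3/2}}\epsilon\Big\}+\frac{k\sqrt{m'}}\epsilon.$$
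By Theorem 4, each term on the right is $O(q\ell^8)$, where $q$ is the number of queries made by the tester. Since $\ell=O(\log(k/\epsilon))$, Theorem 1 follows. ∎
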